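# A shifted barrier method with smoothed polynomial complexity for time-varying convex quadratic semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semidefinite programs with a linear or convex quadratic objective whose data are polynomials in a parameter $t\in[0,1]$, and which have KKT points of norm at most $R$ for every $t$. An interior point method based on shifted barrier KKT conditions is shown to return an $\varepsilon$-KKT point for all $t$ at once. It needs no rank, Slater, nondegeneracy or strict complementarity condition, and it solves $O(\log^2(R/\varepsilon))$ linear systems when the dimension and the degree are fixed. Our main result concerns normalized data whose linear costs and constant terms receive a Gaussian perturbation of size $\sigma$. On the event that the bound $R$ holds, the expected arithmetic cost is polynomial in the dimension, the degree, $R/\sigma$ and $\log(1/\varepsilon)$. The expected number of singularities of the exact solution trajectory obeys a polynomial bound as well. A power of $1/\sigma$ in the cost cannot be avoided.

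**Keyword.** Time-varying semidefinite programming, Interior point method, Shifted barrier KKT conditions, Smoothed analysis

## 1 Introduction

This paper is concerned with the time-varying semidefinite programming (SDP) problem

$$\begin{cases}\min & f(x,t)=\frac12x^TQ(t)x+c(t)^Tx,\qquad x\in\mathbf R^n,\\ \text{s.t.} & g(x,t)=B(t)x-b(t)=0,\qquad A(x,t)=A_0(t)+\sum_{i=1}^nx_iA_i(t)\succeq0,\end{cases}\tag{1.1}$$

where the data are polynomials in $t$, $Q(t)\succeq0$, $b(t)\in\mathbf R^m$ and $A_i(t)\in\mathbf S^p$. Here $\mathbf S^p$ is the space of real symmetric matrices of order $p$ with a fixed block diagonal pattern, possibly a single block. Thus linear and convex quadratic programs are included. The task is to solve (1.1) for every $t\in[0,1]$.

A single generic SDP is nondegenerate and strictly complementary [3], but a family such as (1.1) meets rank changes and jumps that no small perturbation removes. Bellon, Henrion, Kungurtsev and Mareček [7] classified these singularities. Bellon et al. [6] gave a tracking method for trajectories that stay regular. Hauenstein et al. [13] located intervals of constant rank by numerical algebraic geometry. Ahmadi and El Khadir [1] proved, in a more general model, that polynomial trajectories approach the optimal value under strict feasibility. For fixed feasible sets, Giesen et al. [11, 12] obtained $\varepsilon$-optimal paths with $O(\varepsilon^{-1})$ and $O(\varepsilon^{-1/2})$ constant pieces. Murty [19] showed that even a parametric linear program can have exponentially many breakpoints. Spielman and Teng [24] proved that the shadow of a randomly perturbed linear program has polynomial expected size, and related polyhedral bounds were given in [4, 15, 16]. We know of no such smoothed bound for SDP, where the trajectory is curved between its singularities.

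Kato, Yabe and Yamashita [14], following [25], replaced the constraint $g=0$ by the shifted equation $g+\mu y=0$, so that the Newton equations are solvable without a rank assumption. This is most useful when degeneracy cannot be avoided, as in (1.1). We shift all the variables, as in [9], and follow the resulting point in $t$ with a power series predictor (cf. [18]). Let $N$ be the number of primal and dual variables and $d$ the degree of the data. For normalized data with KKT points of norm at most $R$, and in exact real arithmetic, we prove the following.

- On every such problem, the method solves at most $C(N,d)\log^2(2R/\varepsilon)$ linear systems (Theorem 4.1).
- Suppose that $c$, $b$ and $A_0$ receive a Gaussian perturbation of size $\sigma\le1$. The expected number of iterations, counted on the event that the bound $R$ holds, is $O(d^2p^3N^{3/2}(R/\sigma)^2\log(dNR/\varepsilon))$, and each iteration has polynomial cost (Theorem 4.2). The matrices $Q(t)$, $B(t)$, $A_1(t),\dots,A_n(t)$ are not perturbed.
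- The same bound without the logarithm holds for the expected number of singularities of the exact trajectory (Theorem 4.3).
- For piecewise polynomial output, neither the order $\log^2(1/\varepsilon)$ in the first result nor a power of $1/\sigma$ in the second can be removed (Theorem 5.1).

The first result applies Yomdin's analytic parametrization of algebraic functions [23, 26]. The algebraic nature of the central path of a single SDP was exploited in [5, 17]. The second and third results are the main contribution, and they rest on two estimates. One bounds the radius of analyticity of the solution by the first power of a condition number, whereas a Kantorovich argument such as that in [20] requires its square. The other shows that exactly this first power can be averaged, even jointly with a small complementarity margin.

Section 2 gives the optimality conditions and the algorithm. Section 3 estimates the cost and the length of one step. The complexity bounds are proved in Section 4 and the lower bounds in Section 5.

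Throughout, $\|\cdot\|$ is the Euclidean norm for vectors, the Frobenius norm for elements of $\mathbf S^p$ and the induced norm for linear operators, also after complexification. We put $X\circ Z=(XZ+ZX)/2$, $\mathbf W=\mathbf R^n\times\mathbf R^m\times\mathbf S^p$ and $N=\dim\mathbf W\ge2$, and we identify $X\in\mathbf S^p$ with $(0,0,X)\in\mathbf W$. The symbol $\mathbb E[\,\cdot\,;\mathcal E]$ denotes the integral over the event $\mathcal E$. Constants in $O(\cdot)$ are absolute from now on.

## 2 Optimality conditions and algorithm for finding a trajectory of KKT points

For $w=(x,y,Z)\in\mathbf W$, define

$$M(t)w=\begin{pmatrix}Q(t)x-B(t)^Ty-\mathcal A(t)^*Z\\ B(t)x\\ \mathcal A(t)x\end{pmatrix},\qquad q(t)=\begin{pmatrix}c(t)\\-b(t)\\A_0(t)\end{pmatrix},$$

where $\mathcal A(t)x=\sum_ix_iA_i(t)$. The operator $M(t)$ is monotone, because $\langle w,M(t)w\rangle=x^TQ(t)x\ge0$. We allow a vector $\xi\in\mathbf W$, independent of $t$, to be added to $q(t)$, and we then let $f$, $g$ and $A$ refer to the perturbed data. The choice $\xi=0$ gives the original problem. The Karush-Kuhn-Tucker (KKT) conditions are

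$$M(t)w+q(t)+\xi=X,\qquad XZ=0,\qquad X\succeq0,\quad Z\succeq0.$$

We measure their violation by

$$\operatorname{err}(w,t)=\|w-\Pi(w-M(t)w-q(t)-\xi)\|,$$

where $\Pi$ is the projection onto $\{w:Z\succeq0\}$, and call $w$ an $\varepsilon$-KKT point if $\operatorname{err}(w,t)\le\varepsilon$.

**Assumptions**

(A1) The data have degree at most $d$, where $d\ge1$. For $t\in[0,1]$, we have $Q(t)\succeq0$, $\|M(t)\|\le1$ and $\|q(t)\|\le1$.

(A2) A number $R\ge1$ is given. For every $t\in[0,1]$, we have $\|q(t)+\xi\|\le R$, and there is a KKT point with $\|w\|\le R$.

Assumption (A1) is in force throughout. Its norm bounds are a normalization, since a common scaling of the data does not change the KKT points.

**Remark 2.1.** An $\varepsilon$-KKT point $w$ is within $\varepsilon$ of an exact KKT point of a problem in which $\xi$ is changed by at most $2\varepsilon$. Indeed, $w'=\Pi(w-Mw-q-\xi)$ is a KKT point for $\xi+(I-M)(w'-w)$.

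By Markov's inequality for polynomials, the $j$-th Taylor coefficients of $M$ and $q$ at $t\in[0,1]$ have norm at most $(2d^2)^j/j!$. Hence, for complex $\tau$ with $|\tau|\le1/(2d^2)$,

$$\|M(t+\tau)-M(t)\|\le4d^2|\tau|,\qquad\|q(t+\tau)-q(t)\|\le4d^2|\tau|.\tag{2.1}$$

Let $\delta\in(0,1]$ be a shift and $\mu\ge0$ a barrier parameter. The shifted barrier KKT (SBKKT) conditions for $u=(w,X)$ are

$$r(u,t)\equiv\begin{pmatrix}(M(t)+\delta I)w+q(t)+\xi-X\\X\circ Z-\mu I\end{pmatrix}=0,\qquad X+Z\succeq0.\tag{2.2}$$

They give $X+Z=((X-Z)^2+4\mu I)^{1/2}$, and therefore $X\succeq0$, $Z\succeq0$ and $XZ=\mu I$. We write $u^\delta(t)=(w^\delta(t),X^\delta(t))$ for the solution with $\mu=0$. The first lemma collects its basic properties.

**Lemma 2.1.** *Let $t\in[0,1]$.*

(i) *Conditions (2.2) have a unique solution for every $\xi$.*

(ii) *If $X\succeq0$, $Z\succeq0$ and $a$ is the first block of $r(u,t)$, then*
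$$\|w-w^\delta(t)\|\le\|a\|/\delta+\sqrt{\langle X,Z\rangle/\delta}.$$

(iii) *Under* (A2), *we have $\|w^\delta(t)\|\le R$, $\|X^\delta(t)\|\le3R$ and $\operatorname{err}(w^\delta(t),t)\le\delta R$. As $\delta\to0$, $w^\delta(t)$ converges to the KKT point $w^*(t)$ of least norm.*

*Proof.* (i) With $y=-g/\delta$ and $Z=(X-A(x,t))/\delta$, conditions (2.2) are the optimality conditions for minimizing the quadratic barrier penalty function

$$\Phi_\mu(x,X)=f(x,t)+\frac\delta2\|x\|^2+\frac{\|g(x,t)\|^2+\|X-A(x,t)\|^2}{2\delta}-\mu\log\det X$$

over $X\succ0$, or over $X\succeq0$ if $\mu=0$. Since $\|\mathcal A\|\le1$, this function is strongly convex with modulus $\delta/3$.

(ii) Put $\Delta w=w-w^\delta(t)$. Monotonicity gives

$$\delta\|\Delta w\|^2\le\langle Z-Z^\delta,X-X^\delta\rangle+\langle\Delta w,a\rangle\le\langle X,Z\rangle+\|a\|\|\Delta w\|.$$

(iii) For any KKT point $w$, the same computation gives $\langle w^\delta-w,w^\delta\rangle\le0$, so $\|w^\delta\|\le\|w\|$. Limit points of $w^\delta$ lie in the KKT set, which is closed and convex. This proves the convergence. The remaining bounds follow from (2.2) and $w^\delta=\Pi(w^\delta-X^\delta)$. □

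We now state the method. Below, $u(t)$ denotes the SBKKT point for the values of $\delta$ and $\mu$ chosen in Step 0.

**Algorithm TVSDP**

Step 0. (Initialization) Given $\varepsilon\in(0,1]$, let $L$ be the least integer with $\delta=2^{-L}\le10^{-4}\varepsilon/(d^2NR)$. Set $\mu=\delta^8$, $K=6L$, $t_0=0$ and $k=0$.

Step 1. (Approximate SBKKT point) Find $u_0$ with $\|u_0-u(t_k)\|\le\delta^{20K}$.

Step 2. (Predictor) Determine $\hat u(\tau)=\sum_{j=0}^Ku_j\tau^j$ so that the polynomial $r(\hat u(\tau),t_k+\tau)=\sum_jr_j\tau^j$ has $r_1=\dots=r_K=0$.

Step 3. (Backtracking) Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots,\delta^3\}$ such that

$$\sum_{j\ge0}\|r_j\|\alpha^j\le\mu/2.\tag{2.3}$$

If there is none, set $\alpha_k=\delta^3$ and replace $\hat u$ by the constant $u_0$.

Step 4. (Update) Set $t_{k+1}=\min\{t_k+\alpha_k,1\}$ and output $\hat u(t-t_k)$ for $t\in[t_k,t_{k+1}]$. Stop if $t_{k+1}=1$. Otherwise increase $k$ by one and return to Step 1. □

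Note that $L=O(\log(dNR/\varepsilon))$. Step 2 consists of $K$ linear systems with the common matrix $\partial_ur(u_0,t_k)$, whose nonsingularity is shown in Section 3.2. Under (A2), Lemma 2.1 gives

$$\|w(t)\|\le2R,\qquad\|X(t)\|\le5R,\qquad\|u(t)\|\le6R.\tag{2.4}$$

The next lemma shows that the output is correct.

**Lemma 2.2.** *Under* (A2), *the $w$-part of the output is an $\varepsilon$-KKT point for every $t\in[0,1]$.*

*Proof.* By (2.4), the eigenvalues of $X(t_k)$ and $Z(t_k)$ are at least $\mu/(5R)$. So both matrices in $u_0$ are positive definite, and $\|r(u_0,t_k)\|\le\mu/2$.

If (2.3) holds, then $\|r\|\le\mu/2$ along the piece. Thus $X\circ Z\succ0$ there, neither matrix becomes singular, and both remain positive definite. If the piece is constant, then (2.1) bounds the first block of $r$ by $\mu/2+16d^2R\delta^3$.

In both cases that block has norm at most $\delta^2/2$, and $\langle X,Z\rangle\le2p\mu$. By Lemma 2.1 (ii), the output is within $\delta$ of $w^\delta(t)$. Since $\operatorname{err}$ is 3-Lipschitz in $w$, the error is at most $3\delta+\delta R\le\varepsilon$. □

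## 3 How to obtain an SBKKT point and a long step

Assumption (A2) is in force in this section. Section 3.1 treats Step 1. Section 3.2 relates the step size to a radius of analyticity, and Section 3.3 estimates that radius.

### 3.1 How to obtain an approximate SBKKT point

We use two standard facts ([8, Sections 9.6, 11.5 and 11.6], [21]). First, the damped Newton method reduces the optimality gap of a self-concordant function from $G$ to a small $\eta$ in $O(1+G+\log\log(1/\eta))$ steps. Second, for a convex quadratic objective and the barrier $-\log\det X$, the barrier method needs $O(p)$ Newton steps each time the barrier parameter is halved.

**Lemma 3.1.** *One iteration of Algorithm TVSDP requires $O(pL)$ linear systems of order at most $2N$, and a number of further operations polynomial in $N$, $d$ and $L$.*

*Proof.* Only Step 1 needs an argument. Start from $(x,X)=(0,I)$ with the barrier parameter $\mu_0=\delta^{-5}$. The gradient of $\Phi_0$ at this point has norm at most $\delta^{-2}$. Hence, at distance $s$, the self-concordant function $\Phi_{\mu_0}/\mu_0$ has decreased by at most

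$$\delta^3s-\delta^6s^2/6+p\log(1+s)\le O(pL).$$

So the first centering takes $O(pL)$ steps. The $13L$ halvings that lead to $\mu=\delta^8$ also take $O(pL)$ steps. By strong convexity, $O(\log L)$ further steps give the required accuracy. □

### 3.2 How to obtain a step size

Consider a solution of (2.2) at $t$, for any $\delta$ and $\mu$, with $X+Z\succ0$. We use a common orthonormal eigenbasis of $X$ and $Z$ and put $s_i=X_{ii}+Z_{ii}$. Let $\Omega$ be the operator on $\mathbf W$ that fixes $(x,y)$ and multiplies the $(i,j)$ entry of the matrix part by

$$\Omega_{ij}=\frac{Z_{ii}+Z_{jj}}{s_i+s_j}\in[0,1].$$

Put $\bar M=M(t)+\delta I$, $J=\bar M\Omega+I-\Omega$ and $\mathcal LY=(X+Z)\circ Y$. Every direction has a unique representation

$$\Delta w=\Omega h+Y,\qquad\Delta X=Y-(I-\Omega)h,\qquad h\in\mathbf W,\quad Y\in\mathbf S^p,\tag{3.1}$$

and direct substitution yields

$$\bar M\Delta w-\Delta X=Jh-(I-\bar M)Y,\qquad X\circ\Delta Z+Z\circ\Delta X=\mathcal LY.\tag{3.2}$$

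With $D=(\Omega(I-\Omega))^{1/2}$, monotonicity gives

$$\langle\Omega h,Jh\rangle\ge\delta\|\Omega h\|^2+\|Dh\|^2.\tag{3.3}$$

Since $h=Jh+(I-\bar M)\Omega h$, it follows that $\|J^{-1}\|\le4/\delta$. For the parameters of the algorithm we have $s_i\ge2\sqrt\mu=2\delta^4$, and so (3.2) implies

$$\|\partial_ur(u(t),t)^{-1}\|\le\delta^{-6}.\tag{3.4}$$

In particular, $u(t)$ is real analytic on $[0,1]$.

We call $\ell\in[0,1/(2d^2)]$ *admissible* at $t$ if $u(\cdot)$ extends holomorphically, with norm at most $1/\delta$, to the open disc of radius $\ell$ about $t$. The value $0$ is always admissible. The following lemma converts admissible radii into an iteration bound.

**Lemma 3.2.** *If $\ell(t)$ is a measurable function that is admissible at each $t$, then the number of iterations is at most*

$$1+\int_0^1\frac{dt}{\max\{\ell(t)/16,\ \delta^3\}}.$$

*Proof.* We first control the error of Step 1. Let $u_0$ and $\tau$ be complex, with $\|u_0-u(t_k)\|\le\delta^{15}$ and $|\tau|\le\delta^{15}$. On the ball of radius $\delta^7$ about $u(t_k)$, consider

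$$u\mapsto u-\partial_ur(u(t_k),t_k)^{-1}\{r(u,t_k+\tau)-r(u_0,t_k)\}.$$

By (2.1), (2.4) and (3.4), the derivative of this map has norm at most $3\delta$, and the center moves by at most $\delta^8$. Hence $\partial_ur(u_0,t_k)$ is nonsingular, and the map has a unique fixed point, holomorphic in $(u_0,\tau)$. Its Taylor coefficients in $\tau$ are the $u_j$ of Step 2. By Cauchy's estimate and the Schwarz lemma, the computed $u_j$ differs from the $j$-th coefficient of $u(t_k+\tau)$ by at most $2\delta^{20K-15(j+1)}$. These errors sum to at most $\delta^{11}$.

Next let $\ell>0$ be admissible at $t_k$, and let $\alpha\le\ell/4$. For power series in $\tau$ we use the submultiplicative norm $|\sum_ja_j\tau^j|_\alpha=\sum_j\|a_j\|\alpha^j$. Cauchy's estimate gives

$$|u|_\alpha\le\frac4{3\delta},\qquad|\hat u-u|_\alpha\le\frac{4^{-K}}\delta+\delta^{11}=2\delta^{11}.$$

Since $r(u,\cdot)=0$ identically and $|M+\delta I|_\alpha\le3$, we obtain

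$$|r(\hat u,\cdot)|_\alpha\le(4+|u|_\alpha+|\hat u|_\alpha)\,|\hat u-u|_\alpha\le\mu/2.$$

Thus $\alpha$ satisfies (2.3). Consequently $\alpha_k\ge\max\{\ell/8,\delta^3\}$.

Finally, let $t\in[t_k,t_{k+1}]$. Either $\alpha_k>\ell(t)/2$, or $\ell(t)/2$ is admissible at $t_k$. In both cases $\alpha_k\ge\max\{\ell(t)/16,\delta^3\}$. So every interval except the last contributes at least one to the integral. □

### 3.3 Radius of analyticity

In this subsection $\delta\in(0,1]$ is arbitrary, and $\Omega$, $J$, $D$ and $\mathcal L$ are formed at $u^\delta(t)$. When $X^\delta(t)+Z^\delta(t)\succ0$, we define

$$\gamma=\min\{1,s_1,\dots,s_p\},\qquad\kappa=3\|J^{-1}\|,\qquad\rho_\delta(t)=\gamma/\kappa.$$

Otherwise we set $\rho_\delta(t)=0$. We have $\kappa\ge1$ because $\|J\|\le3$.

Our aim is a radius proportional to $\gamma/\kappa$. A contraction argument in the Euclidean norm gives only $\gamma/\kappa^2$. We gain the missing factor by means of the weight

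$$P=I+\sqrt\kappa\,D.$$

The next two lemmas assume $\rho_\delta(t)>0$. The first says that, by monotonicity, the weight costs nothing in the linear equations.

**Lemma 3.3.** *Let $T=J^{-1}(I-\bar M)$. Then $\|PJ^{-1}\|\le\kappa$ and $\|PTP\|\le6\kappa$.*

*Proof.* Inequality (3.3) gives $\|DJ^{-1}\|^2\le\kappa/3$, which proves the first bound.

If $h=Ta$, then $\bar M(\Omega h+a)=a-(I-\Omega)h$. Taking the inner product with $\Omega h+a$, we get

$$\|Dh\|^2\le\langle(2\Omega-I)h,a\rangle+\|a\|^2.\tag{3.5}$$

Since $\|T\|\le\kappa$, this implies $\|DT\|\le\sqrt{2\kappa}$.

With $C=I-\bar M$, we have $T=(I-C\Omega)^{-1}C=C(I-\Omega C)^{-1}$. Hence $T^*$ is obtained from $T$ by replacing $\bar M$ with the monotone operator $\bar M^*$. Therefore $\|TD\|=\|DT^*\|\le\sqrt{2\kappa}$.

Now put $a=Da'$ in (3.5). Since $D$ commutes with $\Omega$ and $\|D\|\le1/2$, we find $\|Dh\|^2\le\|Dh\|\|a'\|+\|a'\|^2/4$. Thus $\|DTD\|\le2$. Adding the four terms of $PTP$ gives $\|PTP\|\le(3+2\sqrt2)\kappa\le6\kappa$. □

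The second lemma shows that the weight gains a factor $\kappa$ in the quadratic term. For $\theta=(\tilde h,\tilde Y)$ in the complexification of $\mathbf W\times\mathbf S^p$, define $\Delta w(\theta)$ and $\Delta X(\theta)$ by (3.1) with

$$h=P^{-1}\tilde h,\qquad Y=P\tilde Y/\kappa.$$

Since $\|P\|\le3\kappa/2$, both have norm at most $2\|\theta\|$.

**Lemma 3.4.** *For all $\theta$ and $\theta'$,*

$$\left\|\kappa P^{-1}\mathcal L^{-1}\big(\Delta Z(\theta)\circ\Delta X(\theta')\big)\right\|\le\frac8\gamma\|\theta\|\|\theta'\|.$$

*Proof.* The operators $D$ and $P$ multiply matrix entries by numbers $D_{ij}$ and $P_{ij}$. Let $H_{ij}$ be the larger of the moduli of the $(i,j)$ entries of $\tilde h$ and $\tilde Y$, and define $H'$ from $\theta'$ in the same way. Then $\|H\|\le\|\theta\|$, $\|H'\|\le\|\theta'\|$, and

$$|\Delta Z_{ij}|\le(\kappa^{-1}+\zeta_{ij})H_{ij},\qquad|\Delta X_{ij}|\le(\kappa^{-1}+\chi_{ij})H'_{ij},$$

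where

$$\zeta_{ij}=\frac{\Omega_{ij}}{P_{ij}}+\frac{D_{ij}}{\sqrt\kappa}\le\frac32,\qquad\chi_{ij}=\frac{1-\Omega_{ij}}{P_{ij}}+\frac{D_{ij}}{\sqrt\kappa}\le\frac32.$$

Give the index $i$ the sign $+$ if $Z_{ii}>0$ and the sign $-$ if $X_{ii}>0$. The pair $(\zeta_{ij},\chi_{ij})$ equals $(1,0)$ for two plus signs and $(0,1)$ for two minus signs. If $i$ has the sign $+$ and $j$ the sign $-$, then $\Omega_{ij}=s_i/(s_i+s_j)$, and $P_{ij}\ge\sqrt\kappa D_{ij}$ yields

$$\zeta_{ij}\le2\sqrt{\frac{s_i}{\kappa s_j}},\qquad\chi_{ij}\le2\sqrt{\frac{s_j}{\kappa s_i}},\qquad P_{ij}(s_i+s_j)\ge\sqrt{\kappa s_is_j}.$$

The quantity $\kappa\zeta_{ik}\chi_{kj}/\{P_{ij}(s_i+s_j)\}$ therefore vanishes except in four cases, where it is bounded as follows.

| Signs of $(i,k,j)$ | Upper bound |
|---|---|
| $(+,+,-)$ | $2/\sqrt{s_is_k}$ |
| $(+,-,-)$ | $2/\sqrt{s_js_k}$ |
| $(+,-,+)$ | $4\sqrt{s_i/s_j}/(s_i+s_j)\le2/s_j$ |
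| $(-,+,-)$ | $4\sqrt{s_j/s_i}/(s_i+s_j)\le2/s_i$ |

Each bound is at most $2/\gamma$. Hence

$$\frac{\kappa(\kappa^{-1}+\zeta_{ik})(\kappa^{-1}+\chi_{kj})}{P_{ij}(s_i+s_j)}\le\frac{\kappa\zeta_{ik}\chi_{kj}+4}{P_{ij}(s_i+s_j)}\le\frac4\gamma.$$

The $(i,j)$ entry of $\mathcal L^{-1}(\Delta Z\circ\Delta X)$ is $\{(\Delta Z\Delta X)_{ij}+(\Delta Z\Delta X)_{ji}\}/(s_i+s_j)$. So the matrix in the statement is dominated entrywise by $(4/\gamma)(HH'+H'H)$, and the claim follows. □

These two estimates give the desired radius.

**Lemma 3.5.** *Suppose that $\rho=\rho_\delta(t)>0$ and $0\le\mu\le10^{-4}\rho^2/\sqrt p$. Then the solution of (2.2) extends holomorphically to the disc about $t$ of radius $10^{-4}\rho/(d^2R)$. It has norm at most $5R$ there, and $X+Z\succeq(\rho/2)I$ at the real points of the disc.*

*Proof.* We seek a zero of $r(\cdot,t+\tau)$ of the form $u^\delta(t)+(\Delta w(\theta),\Delta X(\theta))$. Put

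$$a=-\{M(t+\tau)-M(t)\}(w^\delta(t)+\Delta w)-\{q(t+\tau)-q(t)\}.$$

By (3.2), it suffices to find a fixed point of the map $\theta\mapsto\theta^+$ given by

$$\tilde Y^+=\kappa P^{-1}\mathcal L^{-1}(\mu I-\Delta Z\circ\Delta X),\qquad\tilde h^+=PJ^{-1}a+\kappa^{-1}PTP\,\tilde Y^+.$$

Let $\|\theta\|\le\gamma/200$. By (2.1), we have $\|a\|\le12d^2R|\tau|$. Lemmas 3.3 and 3.4 give

$$\|\theta^+\|\le\kappa\|a\|+\frac7\gamma\left(\kappa\mu\sqrt p+8\|\theta\|^2\right)\le(12+7+14)\,10^{-4}\gamma<\frac\gamma{200}.$$

They also bound the Lipschitz constant on this ball by $8\kappa d^2|\tau|+112/200<0.6$. Hence there is a unique fixed point in the ball. It is holomorphic in $\tau$ and real for real $\tau$.

The increments $\Delta w$ and $\Delta X$ have norm at most $\gamma/100$. This gives the norm bound, and also $X+Z\succeq(\gamma/2)I$ for real $\tau$. For $t+\tau\in[0,1]$, the zero is therefore the solution of (2.2). □

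## 4 Global complexity

We begin with a bound that needs no perturbation.

**Theorem 4.1.** *Suppose that* (A1) *and* (A2) *hold. There is a constant $C$, depending only on $N$ and $d$, such that Algorithm TVSDP stops within $CL$ iterations and solves at most $CL^2$ linear systems.*

*Proof.* By quantifier elimination applied to (2.2), each coordinate $\phi$ of $u(t)$ satisfies a nonzero polynomial equation $\mathcal P(t,\phi)=0$ of degree at most $\nu=\nu(N,d)$. Since $\phi$ is analytic, we may take $\mathcal P$ irreducible. Let $\Gamma\subset\mathbf C$ consist of the zeros of the leading coefficients and of the discriminants of these polynomials with respect to $\phi$. Its cardinality is bounded in terms of $N$ and $d$. The path $u(\cdot)$ extends holomorphically to every disc that is centered in $[0,1]$ and misses $\Gamma$.

We need the following inequality of Bernstein type (cf. [23]). If $\phi$ is holomorphic for $|\tau|<3$ and algebraic of degree at most $\nu$, then

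$$\max_{|\tau|\le1}|\phi|\le C_\nu\max_{[0,1]}|\phi|.\tag{4.1}$$

If this failed, there would be a sequence of nonconstant such functions whose first maximum is one and whose second tends to zero. Each takes the values $0$ and $1$ at most $\nu$ times. By Montel's theorem, a subsequence converges locally uniformly outside a finite set. The limit vanishes on a segment, and hence identically. The maximum principle, applied on a circle of radius in $(1,3)$ that misses the finite set, gives a contradiction.

Put $\ell_1(t)=\min\{\operatorname{dist}(t,\Gamma)/3,\,1/(2d^2)\}$. One of the two segments of length $\ell_1(t)$ with endpoint $t$ lies in $[0,1]$. So (2.4) and (4.1) give $\|u\|\le C_1R$ on the disc of radius $\ell_1(t)$, where $C_1=C_1(N,d)\ge1$. By the Schwarz lemma, $\|u\|\le7R$ on the disc of radius $\ell(t)=\ell_1(t)/(2C_1)$, which is therefore admissible. The integral in Lemma 3.2 is then at most a constant, depending on $N$ and $d$, times $L$. Lemma 3.1 gives the number of linear systems. □

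The constant in Theorem 4.1 cannot be polynomial in $N$, as Section 5 shows. We now let $\xi$ be a centered Gaussian vector in $\mathbf W$ with covariance $\sigma^2I$, where $0<\sigma\le1$. For a fixed $R\ge1$, let $\mathcal E$ be the event that (A2) holds.

**Remark 4.1.** If (A2) holds for all $\xi$ with $\|\xi\|\le3\sigma\sqrt N$, then $\mathcal E$ has probability at least $1-e^{-2N}$ by Gaussian concentration. The theorems below do not require this condition.

Fix $t$ and $\delta\in(0,1]$. For $v=(x,y,V)\in\mathbf W$, consider the normal map [22]

$$F(v)=\bar M\,\Pi(v)+v-\Pi(v).$$

By Lemma 2.1 (i), $F$ is a bijection, and $v=w^\delta(t)-X^\delta(t)$ solves $F(v)=-q(t)-\xi$. Thus $F(v)$ is Gaussian, and $\|v\|\le4R$ on $\mathcal E$.

Write $\beta=F(v)$ and $\omega(\beta)=\Pi(v)$. As in Lemma 2.1, differences satisfy $\langle\Delta\omega,\Delta\beta\rangle\ge\delta\|\Delta\omega\|^2$, so $\omega$ is monotone and Lipschitz. Moreover,

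$$v=\beta+(I-\bar M)\,\omega(\beta).\tag{4.2}$$

Hence $F$ is bi-Lipschitz, and $V$ is nonsingular almost surely. At such points the derivative of $\Pi$ is $\Omega$, the derivative of $F$ is $J$, and the $s_i$ are the moduli of the eigenvalues of $V$. We regard $\gamma$ and $\kappa$ as functions of $v$.

The next lemma is a quantitative form of the fact that monotone maps have bounded variation [2].

**Lemma 4.1.** *Let $F(v)$ be Gaussian with any mean and covariance $\tilde\sigma^2I$, and let $R'\ge\tilde\sigma>0$. Then*

$$\mathbb E[\kappa;\ \|v\|\le R']\le48NR'/\tilde\sigma.$$

*Proof.* Take unit vectors $a_1,a_2$ and a two-dimensional subspace containing them. Fix the component of $\beta$ orthogonal to it. Let $z$ and $\psi(z)$ be the components of $\beta$ and $\omega(\beta)$ in this subspace. The map $\psi$ is monotone and Lipschitz, so $G=\psi'(z)$ has a positive semidefinite symmetric part almost everywhere. Let $\pm k$ be the off-diagonal entries of its skew part. For $\lambda=\tilde\sigma/R'$,

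$$\det(I+\lambda G)\ge1+\lambda\operatorname{tr}G+\lambda^2k^2\ge\lambda(\operatorname{tr}G+2|k|)\ge\lambda\|G\|.$$

The map $z\mapsto z+\lambda\psi(z)$ is injective, and it moves the points with $\|\psi(z)\|\le R'$ by at most $\tilde\sigma$. If $\varphi_2$ is the density of $z$, the area formula gives

$$\int_{\|\psi\|\le R'}\det(I+\lambda G)\,\varphi_2\,dz\le\int\max_{\|z-z'\|\le\tilde\sigma}\varphi_2(z)\,dz'=\frac32+\sqrt{\frac\pi2}<3.$$

Since $\|\psi\|\le\|v\|$, we conclude that

$$\mathbb E[\,|\langle a_1,\omega'a_2\rangle|;\ \|v\|\le R']\le3R'/\tilde\sigma.$$

By homogeneity, this holds for arbitrary $a_1,a_2$ with the extra factor $\|a_1\|\|a_2\|$. Now average over independent standard Gaussian $a_1,a_2$. The mean of $\|a_1\|\|a_2\|$ is at most $N$, and the mean of $|\langle a_1,\omega'a_2\rangle|$ is at least $(2/\pi)\|\omega'\|$. Therefore $\mathbb E[\|\omega'\|;\|v\|\le R']\le5NR'/\tilde\sigma$. Finally, (4.2) gives $\kappa\le3+9\|\omega'\|$. □

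The quantities $\kappa$ and $1/\gamma$ are not independent, and they may blow up together. Nevertheless, $\kappa$ cannot concentrate where $\gamma$ is small.

**Lemma 4.2.** *Put $\Lambda=1400\,p^3N^{3/2}R/\sigma^2$. For all $\eta\in(0,1]$,*

$$\mathbb E[\kappa;\ \|v\|\le4R,\ \gamma\le\eta]\le\Lambda\eta,\tag{4.3}$$

$$\mathbb E\left[\frac1{\max\{\rho_\delta(t),\eta\}};\ \mathcal E\right]\le\Lambda\left(1+\log\frac1\eta\right).\tag{4.4}$$

*Proof.* Put $\lambda_0=\sigma/(2\sqrt N)$. If $\eta>\lambda_0$, then (4.3) follows from Lemma 4.1. So let $\eta\le\lambda_0$.

Let $\varphi$ be the density of $\beta$, and let $\tilde\varphi$ be the Gaussian density with the same mean and covariance $(1+1/N)\sigma^2I$. The inequality $\|a+a'\|^2\le(1+1/N)\|a\|^2+(1+N)\|a'\|^2$ shows that

$$\varphi(\beta)\le e\,\tilde\varphi(\beta')\qquad\text{if }\ \|\beta-\beta'\|\le2\lambda_0.\tag{4.5}$$

The change of variables $\beta=F(v)$ gives, for a measurable set $\mathcal V$,

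$$\mathbb E[\kappa;\ v\in\mathcal V]=3\int_{\mathcal V}\|\operatorname{adj}J\|\,\varphi(F(v))\,dv,$$

where $\operatorname{adj}J=(\det J)J^{-1}$. Write $V=U\operatorname{diag}(\lambda_1,\dots,\lambda_p)U^T$, with unordered eigenvalues and $U$ block diagonal and orthogonal. By Weyl's formula, $dV$ is a constant times $\prod|\lambda_i-\lambda_j|\,d\lambda\,dU$, where the product is over pairs in the same block.

Fix an index $i$ and the sign of $\lambda_i$. Fix also $x$, $y$, $U$ and the other eigenvalues, and let $s=|\lambda_i|$ vary in $(0,\lambda_0]$. Then $F(v)$ is affine in $s$, with speed at most $2$.

Express $J$ in the orthonormal basis of $\mathbf W$ determined by $U$. Its only columns that depend on $s$ belong to the entries $(i,j)$ for which $\lambda_j$ has the sign opposite to $\lambda_i$. Such a column is affine in

$$\Omega_{ij}=\frac{\max\{\lambda_i,\lambda_j\}}{|\lambda_i-\lambda_j|},$$

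so it becomes affine in $s$ after multiplication by $\lambda_i-\lambda_j$. Every entry of $\operatorname{adj}J$ is a minor and uses each column at most once. Consequently

$$\mathcal Q(s)=\prod_{j\ne i}(\lambda_i-\lambda_j)\cdot\operatorname{adj}J,$$

with $j$ in the block of $i$, is a matrix polynomial of degree less than $p$. On $[0,\lambda_0]$, the Legendre reproducing kernel for such polynomials is bounded by $\sum_{j=0}^{p-1}(2j+1)/\lambda_0=p^2/\lambda_0$. Hence $\max\|\mathcal Q\|\le(p^2/\lambda_0)\int_0^{\lambda_0}\|\mathcal Q\|\,ds$. Together with (4.5), this gives

$$\int_0^\eta\|\mathcal Q\|\,\varphi(F(v))\,ds\le\frac{e\,p^2\eta}{\lambda_0}\int_0^{\lambda_0}\|\mathcal Q\|\,\tilde\varphi(F(v))\,ds.$$

If this segment meets $\{\|v\|\le4R\}$, it lies in $\{\|v\|\le5R\}$. We integrate over the fixed variables and sum over the two signs and the $p$ indices. Applying Lemma 4.1 to $\tilde\varphi$, we bound the left side of (4.3) by

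$$\frac{e\,p^3\eta}{\lambda_0}\cdot\frac{240NR}\sigma\le\Lambda\eta.$$

To prove (4.4), note that $\kappa\ge1$ and $\gamma\le1$ imply

$$\frac1{\max\{\gamma/\kappa,\eta\}}\le\frac\kappa{\max\{\gamma,\eta\}}=\kappa+\int_\eta^1\kappa\,\mathbf 1_{\{\gamma\le s\}}\frac{ds}{s^2},$$

and apply (4.3) to both terms. □

We can now prove the main theorem.

**Theorem 4.2.** *Suppose that* (A1) *holds, and let $\xi$ be Gaussian as above. On $\mathcal E$, Algorithm TVSDP returns an $\varepsilon$-KKT point of the perturbed problem for every $t\in[0,1]$. Its number of iterations $k^*$ satisfies*

$$\mathbb E[k^*;\ \mathcal E]=O\left(d^2p^3N^{3/2}\,\frac{R^2}{\sigma^2}\,\log\frac{dNR}\varepsilon\right).$$

*Each iteration solves $O(p\log(dNR/\varepsilon))$ linear systems. In particular, the expected arithmetic cost on $\mathcal E$ is polynomial in $N$, $d$, $R/\sigma$ and $\log(1/\varepsilon)$.*

*Proof.* If $\rho_\delta(t)\ge\delta^3$, then $\mu=\delta^8$ satisfies the hypothesis of Lemma 3.5. So $\ell(t)=10^{-4}\rho_\delta(t)/(d^2R)$ is admissible at such $t$. At all other $t$ we take $\ell(t)=0$. By Lemma 3.2, on $\mathcal E$,

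$$k^*\le1+16\cdot10^4d^2R\int_0^1\frac{dt}{\max\{\rho_\delta(t),\delta^3\}}.$$

Fubini's theorem and (4.4) give $\mathbb E[k^*;\mathcal E]=O(d^2R\Lambda L)$. The other assertions are Lemmas 2.2 and 3.1. □

Because (4.4) is uniform in the shift, it also describes the exact trajectory. Let $X^*(t)$ be the slack matrix of the least norm KKT point $w^*(t)$. We call $t$ *regular* if $w^*$ is real analytic near $t$ in $[0,1]$ and $X^*(t)+Z^*(t)\succ0$. Let $\Sigma$ be the set of all other $t\in[0,1]$. It contains every jump of $w^*$ and every change in the rank of a block of $X^*$ or $Z^*$.

**Theorem 4.3.** *Under the hypotheses of Theorem 4.2,*

$$\mathbb E[\,|\Sigma|;\ \mathcal E]=O\left(d^2p^3N^{3/2}R^2/\sigma^2\right).$$

*Proof.* We work on $\mathcal E$ and put $a=10^4d^2R$. All limits are taken along fixed sequences. We claim that

$$\limsup_{\delta\to0}\rho_\delta(t)\le a|t-t'|\qquad\text{for all }t\in[0,1],\ t'\in\Sigma.$$

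Otherwise $\rho_\delta(t)\ge\rho'>a|t-t'|$ along a subsequence. By Lemma 3.5 with $\mu=0$, the functions $u^\delta$ are then holomorphic and uniformly bounded on a fixed open disc containing $t'$. They satisfy $X^\delta+Z^\delta\succeq(\rho'/2)I$ at its real points. Vitali's theorem and Lemma 2.1 (iii) show that $t'$ is regular, a contradiction.

By the claim and Fatou's lemma,

$$I(\eta)\equiv\liminf_{\delta\to0}\int_0^1\frac{dt}{\max\{\rho_\delta(t),\eta\}}\ge\int_0^1\frac{dt}{\max\{a\operatorname{dist}(t,\Sigma),\eta\}}.$$

Any $j$ distinct points of $\Sigma$ contribute at least $(j/a-o(1))\log(1/\eta)$ to the right side as $\eta\to0$. Hence

$$|\Sigma|\le a\liminf_{\eta\to0}\frac{I(\eta)}{\log(1/\eta)}.$$

By (4.4) and two further applications of Fatou's lemma, the right side has expectation at most $a\Lambda$ on $\mathcal E$. □

## 5 Lower bounds

Define the *size* of a piecewise polynomial function to be the sum, over its pieces, of the degree plus one. The output of Algorithm TVSDP has size at most $(K+1)k^*$. For the problems of Theorem 4.1, this is at most a constant, depending on $N$ and $d$, times $L^2$. The following bounds apply to every piecewise polynomial function that is an $\varepsilon$-KKT point for all $t\in[0,1]$, however it is computed.

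**Theorem 5.1.** (i) *There is a fixed problem satisfying* (A1) *and* (A2), *with $\xi=0$, for which the size is at least a positive constant times $\log^2(1/\varepsilon)$ as $\varepsilon\to0$.*

(ii) *For all large $n$ there is a linear program satisfying* (A1), *with $N=3n$ and $d=1$, that has the following property for $\varepsilon=\sigma=4^{-n}$. Whenever $\|\xi\|\le n\sigma$, assumption* (A2) *holds with $R=2$, and the size is at least $2^n=\sigma^{-1/2}$.*

The condition in (ii) holds for $\xi=0$, and it holds for the Gaussian $\xi$ with probability tending to one.

*Proof.* In both examples we divide the data by $3$ to obtain (A1), and we use Remark 2.1 to pass to an exact KKT point of a nearby problem.

(i) Consider

$$\min\ \tfrac12x_2^2-2tx_1\qquad\text{s.t.}\quad\begin{pmatrix}1&x_1\\x_1&x_2\end{pmatrix}\succeq0.$$

It has the bounded KKT point $x=(t^{1/3},t^{2/3})$, $Z=zz^T$ with $z=(t^{2/3},-t^{1/3})^T$. A KKT point of the nearby problem satisfies

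$$X_{11}=1+O(\varepsilon),\quad X_{12}=x_1+O(\varepsilon),\quad X_{22}=Z_{22}+O(\varepsilon),\quad Z_{12}=-t+O(\varepsilon).$$

Put $a=X_{12}/X_{11}$. Complementarity gives $aZ_{22}=-Z_{12}$ and $Z_{22}(X_{22}-a^2X_{11})=0$. Since $0\le a^2X_{11}\le X_{22}$, we have $Z_{22}=a^2X_{11}+O(\varepsilon)$ whether or not $Z_{22}$ vanishes. Hence $a^3=t+O(\varepsilon)$, and $x_1=t^{1/3}+O(\varepsilon^{1/3})$.

DeVore and Scherer [10] proved that a piecewise polynomial of size $S$ approximates $t^{1/3}$ on $[0,1]$ with uniform error at least $e^{-O(\sqrt S)}$. This proves (i).

(ii) Consider

$$\min\ \sum_{j=1}^n3^{-j}x_j\qquad\text{s.t.}\quad x_j\ge\pm(x_{j-1}-2^{-j}),\quad j=1,\dots,n,$$

where $x_0=t$. In the nearby problem, each cost and each constant term is changed by at most $\eta=3(n+2)4^{-n}$. For large $n$ we have $n\eta<3^{-n}/2$. Thus the costs are positive and satisfy $c_j>\sum_{i>j}c_i$. The constraints read $x_j\ge\phi_j(x_{j-1})$, where $\phi_j$ is 1-Lipschitz and within $\eta$ of $|\cdot-2^{-j}|$.

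If the $j$-th of these constraints is slack, we can lower $x_j$ slightly and raise all later variables by the same amount, which lowers the cost. So the unique solution satisfies $x_j=\phi_j(x_{j-1})$. In particular, $|x_j|\le2^{-j}+n\eta$. The sum $z_j$ of the two multipliers at level $j$ satisfies $z_j\le c_j+z_{j+1}$, with $z_{n+1}=0$, and hence $z_j\le2\cdot3^{-j}$. This verifies (A2) with $R=2$.

In the unperturbed problem, $x_n$ alternates between $2^{-n}$ and $0$ at the points $t=i2^{-n}$, $i=0,\dots,2^n$. The last primal coordinate $\hat x_n$ of an $\varepsilon$-KKT point differs from it by at most $n\eta+\varepsilon<2^{-n-1}$. So $\hat x_n-2^{-n-1}$ alternates in sign at these points. A piece of degree $j$ can contain at most $j+1$ of them, which proves (ii). □

## 6 Concluding remarks

We have shown that shifted barrier KKT points lead through all singularities of a time-varying convex quadratic SDP with polynomial data and bounded KKT points, at a cost polylogarithmic in $1/\varepsilon$. The dependence on the dimension is exponential in the worst case. It becomes polynomial in expectation, with a factor $(R/\sigma)^2$, once the linear costs and constant terms are perturbed. The best exponent of $1/\sigma$ lies between $1/2$ and $2$, and we have not determined it. Our counts are for exact real arithmetic, and the parameters in Step 0 were chosen to keep the proofs short. Monotonicity and the affine form of the constraints are essential to the proofs, so general nonlinear SDP is not covered.

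## References

[1] Ahmadi, A.A., El Khadir, B.: Time-varying semidefinite programs. Mathematics of Operations Research **46**, 1054–1080 (2021)

[2] Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbf R^n$. Mathematische Zeitschrift **230**, 259–316 (1999)

[3] Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Mathematical Programming **77**, 111–128 (1997)

[4] Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by the book. Preprint (2025)

[5] Basu, S., Mohammad-Nezhad, A.: On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257 (2023)

[6] Bellon, A., Dressler, M., Kungurtsev, V., Mareček, J., Uschmajew, A.: Time-varying semidefinite programming: path following a Burer-Monteiro factorization. SIAM Journal on Optimization **34**, 1–26 (2024)

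[7] Bellon, A., Henrion, D., Kungurtsev, V., Mareček, J.: Parametric semidefinite programming: geometry of the trajectory of solutions. arXiv:2104.05445 (2021)

[8] Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press, Cambridge (2004)

[9] Dehghani, A., Goffin, J.-L., Orban, D.: A primal-dual regularized interior-point method for semidefinite programming. Optimization Methods and Software **32**, 193–219 (2017)

[10] DeVore, R., Scherer, K.: Variable knot, variable degree spline approximation to $x^\beta$. In: Quantitative Approximation, pp. 121–131. Academic Press, New York (1980)

[11] Giesen, J., Jaggi, M., Laue, S.: Regularization paths with guarantees for convex semidefinite optimization. In: Proceedings of AISTATS (2012)

[12] Giesen, J., Müller, J., Laue, S., Swiercy, S.: Approximating concavely parameterized optimization problems. In: Advances in Neural Information Processing Systems 25 (2012)

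[13] Hauenstein, J.D., Mohammad-Nezhad, A., Tang, T., Terlaky, T.: On computing the nonlinearity interval in parametric semidefinite optimization. Mathematics of Operations Research **47**, 2989–3009 (2022)

[14] Kato, A., Yabe, H., Yamashita, H.: An interior point method with a primal-dual quadratic barrier penalty function for nonlinear semidefinite programming. Journal of Computational and Applied Mathematics **275**, 148–161 (2015)

[15] Kelner, J.A., Spielman, D.A.: A randomized polynomial-time simplex algorithm for linear programming. In: Proceedings of STOC, pp. 51–60 (2006)

[16] Li, Y., Singer, Y.: The well-tempered lasso. In: Proceedings of ICML (2018)

[17] Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T.: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080 (2026)

[18] Monteiro, R.D.C., Adler, I., Resende, M.G.C.: A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Mathematics of Operations Research **15**, 191–214 (1990)

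[19] Murty, K.G.: Computational complexity of parametric linear programming. Mathematical Programming **19**, 213–219 (1980)

[20] Nayakkankuppam, M.V., Overton, M.L.: Conditioning of semidefinite programs. Mathematical Programming **85**, 525–540 (1999)

[21] Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)

[22] Robinson, S.M.: Normal maps induced by linear transformations. Mathematics of Operations Research **17**, 691–714 (1992)

[23] Roytwarf, N., Yomdin, Y.: Bernstein classes. Annales de l'Institut Fourier **47**, 825–858 (1997)

[24] Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM **51**, 385–463 (2004)

[25] Yamashita, H., Yabe, H.: An interior point method with a primal-dual quadratic barrier penalty function for nonlinear optimization. SIAM Journal on Optimization **14**, 479–499 (2003)

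[26] Yomdin, Y.: Analytic reparametrization of semi-algebraic sets. Journal of Complexity **24**, 54–76 (2008)
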